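# The Exact Order of Taylor Remainders of Matrix Functions With Applications to Hölder Classes and Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the worst-case spectral norm of the $k$th order Taylor remainder of a function of $n\times n$ symmetric matrices. The worst case is taken over all base points, all perturbations of norm at most $\delta$, and all functions on the real line whose $k$th derivative has a prescribed concave modulus of continuity. For every $k\ge1$ and $n\ge2$ we obtain an explicit formula, correct up to factors that depend only on $k$. It exhibits an intermediate regime in which the remainder is much smaller than both the known dimension-free bound and the known bound by a power of $\log n$. As applications we find, to the same accuracy, the best remainder constant for Hölder classes, and the largest norm of the $k$th matrix derivative in terms of $n$ and the relative eigenvalue gap when $|f^{(k)}|\le1$.

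**Keywords:** matrix functions, divided differences, Taylor remainder, Schur multipliers.

**AMS subject classification:** 15A16, 15A60, 47A55.

## 1 Introduction

A real function $f$ acts on a symmetric matrix $X$ through the eigenvalues of $X$, and the resulting map is as many times continuously differentiable as $f$. The main result of Brinkhuis, Luo and Zhang [3, Theorem 3.6] states that, for $k=1,2,3$ and $f\in C^k$,
$$f(X+H)=\sum_{j=0}^k\mathcal D_jf(X)[H]+R_k(f;X,H),\qquad R_k(f;X,H)=o(\|H\|^k),\tag{1}$$
where $\mathcal D_jf(X)[H]$ is an explicit expression in the $j$th divided differences of $f$. They apply these expansions to barrier methods. To use (1) as an approximation, one must know how large the remainder can be and how it grows with the order $n$ of the matrices.

We answer this question for every $k\ge1$. For a nonincreasing function $W:[1,\infty)\to[0,\infty)$, put
$$\Phi_k(n,W)=\int_1^nW(s)\,\frac{ds}{s}+\log n\cdot\sup_{1\le y\le n}(1+\log y)^{k-1}W(n^y).$$
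For a concave modulus of continuity $\omega$ and $\delta>0$, put
$$\Gamma_{k,n}(\omega,\delta)=\delta^k\big[\Phi_k(n,W_-)+\Phi_{k+1}(n,W_+)\big],\qquad W_-(s)=\omega(\delta/s),\quad W_+(s)=\frac{\omega(\delta s)}s.\tag{2}$$
We prove that, for $n\ge2$, this is the order of the largest value of $\|R_k(f;X,H)\|$ when $\|H\|\le\delta$ and $f^{(k)}$ has modulus $\omega$ on the real line (Section 3). The constants in both directions depend on $k$ alone. Section 4 treats Hölder classes and matrices with a prescribed eigenvalue gap. We consider only the spectral norm, and we do not track the dependence of the constants on $k$.

There is a substantial literature on these expansions. The derivative formulas go back to Daleckii and Krein [7], and (1) itself is known for all $k$; see [10]. Earlier quantitative work yields two bounds. Peller's estimates for divided differences [11], combined with a dyadic decomposition as in Aleksandrov and Peller [1], give
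$$\|R_k(f;X,H)\|\le C\delta^k\int_1^\infty\big(W_-(s)+W_+(s)\big)\frac{ds}s.\tag{3}$$
For first differences of Lipschitz functions, Aleksandrov and Peller [2] found the sharp factor $\log n$, together with a refinement involving the entropy of the spectrum. For higher orders, Potapov, Skripka and Sukochev [12] proved dimension-free bounds in Schatten $p$-norms, and Caspers and Reimann [4] recently found their sharp growth in $p$. Taking $p$ of order $\log n$ in [4], and splitting $f$ at the scale $\delta$, gives
$$\|R_k(f;X,H)\|\le C\delta^k\omega(\delta)(\log n)^{k+1}.\tag{4}$$
The minimum of (3) and (4) is not the true order. For example, let $n$ be large, $\delta=1$, and $\omega(t)=t^\alpha$ with $1-\alpha=(\log n)^{-k-1}$. Both bounds are then of order $(\log n)^{k+1}$, whereas the true order is $\log n\,(\log\log n)^k$.

We write $\mathcal S^n$ and $\mathcal H^n$ for the real symmetric and the Hermitian matrices of order $n$. The symbol $\|\cdot\|$ denotes the spectral norm, $\|\cdot\|_\infty$ the supremum norm on $\mathbb R$, and $f^{(j)}$ the ordinary scalar derivative. The letters $c,C$ denote positive constants that depend only on the orders of differentiation involved, and $A\asymp B$ means $cB\le A\le CB$.

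## 2 Matrix functions and divided differences

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $C^{k,\omega}$ be the set of real $f\in C^k(\mathbb R)$ with $|f^{(k)}(x)-f^{(k)}(y)|\le\omega(|x-y|)$ for all $x,y$. Since $\omega(t)/t$ is nonincreasing, the functions $W_\pm$ in (2) are nonincreasing. They also satisfy $W_\pm(1)=\omega(\delta)$ and $W_\pm(2s)\ge W_\pm(s)/2$.

The divided difference $f^{[k]}$ of $f\in C^k$ is a continuous symmetric function of $\lambda=(\lambda_0,\dots,\lambda_k)$. We have $f^{[0]}=f$ and
$$(\lambda_0-\lambda_b)f^{[k]}(\lambda)=f^{[k-1]}(\lambda\setminus\lambda_b)-f^{[k-1]}(\lambda\setminus\lambda_0),\tag{5}$$
where $\lambda\setminus\lambda_b$ means that the $b$th entry is omitted. By the Hermite–Genocchi formula, $k!f^{[k]}(\lambda)$ is the average of $f^{(k)}(\sum_bs_b\lambda_b)$ over the standard simplex.

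**Definition 2.1** Let $\Lambda\subset\mathbb R$ be finite and let $\phi:\Lambda^{k+1}\to\mathbb C$. For Hermitian matrices $X_0,\dots,X_k$ with spectra in $\Lambda$ and spectral projections $E_b(\cdot)$, put
$$T_\phi^{X_0,\dots,X_k}(H_1,\dots,H_k)=\sum_{\lambda\in\Lambda^{k+1}}\phi(\lambda)E_0(\lambda_0)H_1E_1(\lambda_1)\cdots H_kE_k(\lambda_k).$$
Let $\|\phi\|_\Lambda$ be the supremum of the norm of this matrix over all such $X_b$, of any common order, and all $H_b$ with $\|H_b\|\le1$. We set $\|\phi\|_\emptyset=0$.

This norm increases with $\Lambda$, and for $k=0$ it equals $\max_\Lambda|\phi|$. The terms in (1) are
$$\mathcal D_jf(X)[H]=T_{f^{[j]}}^{X,\dots,X}(H,\dots,H),$$
and the first equality in (1) defines $R_k$.

**Lemma 2.2** *The following rules hold.*

1. *Multiplying $\phi$ by a function of one variable that is bounded by $1$ does not increase $\|\phi\|_\Lambda$.*
2. *Adding a variable on which $\phi$ does not depend does not increase $\|\phi\|_\Lambda$.*
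3. *Let $\theta\in C_c^\infty(\mathbb R)$. Multiplying $\phi$ by $\theta^{[1]}(\lambda_0,\lambda_b)$, $\lambda_0\theta^{[1]}(\lambda_0,\lambda_b)$ or $\lambda_b\theta^{[1]}(\lambda_0,\lambda_b)$ increases $\|\phi\|_\Lambda$ by at most a factor depending on $\theta$.*

**Proof.** In part 1, a factor $a(\lambda_b)$ inserts the contraction $a(X_b)$. In part 2, the projections belonging to the new variable sum to the identity.

For part 3, Fourier inversion in $\theta^{[1]}(x,y)=\int_0^1\theta'(sx+(1-s)y)\,ds$ expresses $\theta^{[1]}$ as an absolutely convergent integral of products of unimodular functions. So part 1 applies. For the other two factors, use symmetry and $x\theta^{[1]}(x,y)=(t\theta(t))^{[1]}(x,y)-\theta(y)$. **Q.E.D.**

The next lemma is standard.

**Lemma 2.3** *Let $\Lambda$ contain the spectra of $X$ and $X+H$. For $f\in C^k$ and $f\in C^{k+1}$ respectively,*
$$\|R_k(f;X,H)\|\le2\|f^{[k]}\|_\Lambda\|H\|^k,\qquad\|R_k(f;X,H)\|\le\|f^{[k+1]}\|_\Lambda\|H\|^{k+1}.$$

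**Proof.** Put $A_j=T_{f^{[j]}}^{X+H,X,\dots,X}(H,\dots,H)$, so that $A_0=f(X+H)$. The spectral projections $E'$ of $X+H$ and $E$ of $X$ satisfy $E'(\mu)HE(\lambda)=(\mu-\lambda)E'(\mu)E(\lambda)$. With (5), this gives $A_{j+1}=A_j-\mathcal D_jf(X)[H]$. Hence $R_k=A_k-\mathcal D_kf(X)[H]$, which equals $A_{k+1}$ when $f\in C^{k+1}$. **Q.E.D.**

We use the following result of Peller [11]; see also [1, Section 3].

**Theorem 2.4** *If $F$ is bounded and its Fourier transform is supported in $[-\sigma,\sigma]$, then $\|F^{[k]}\|_\Lambda\le C\sigma^k\|F\|_\infty$ for every $k\ge0$ and every finite $\Lambda$.*

Fix a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $j\in\mathbb Z$, let $P_j$ be convolution with $2^{-j}\varphi(2^{-j}\cdot)$, and let $\Delta_j=P_j-P_{j+1}$. The Fourier transform of $\Delta_jf$ is supported in $2^{-j-2}\le|\xi|\le2^{-j}$. Therefore $\|\Delta_jf\|_\infty\le C2^{ji}\|\Delta_jf^{(i)}\|_\infty$, and Theorem 2.4 gives
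$$\|(\Delta_jf)^{[l]}\|_\Lambda\le C2^{j(i-l)}\|\Delta_jf^{(i)}\|_\infty\qquad(i,l\ge0).\tag{6}$$
If $f\in C^{k,\omega}$, then the relations $\int\varphi=1$, $\int\varphi'=0$ and $\omega(st)\le(1+s)\omega(t)$ imply
$$\|f^{(k)}-P_jf^{(k)}\|_\infty\le C\omega(2^j),\qquad\|(P_jf)^{(k+1)}\|_\infty\le C2^{-j}\omega(2^j).\tag{7}$$

**Lemma 2.5** *Let $k\ge1$, $F\in C^{k+1}(\mathbb R)$ and $r>0$. Then*

1. $\|F^{[k]}\|_\Lambda\le C\big(r^{-1}\|F^{(k-1)}\|_\infty+r\|F^{(k+1)}\|_\infty\big)$;
2. $\|F^{[k]}\|_\Lambda\le C\big(\|F^{(k)}\|_\infty+r\|F^{(k+1)}\|_\infty\big)$, *provided that* $\operatorname{diam}\Lambda\le4r$.

**Proof.** If the right side of part 1 is finite, then $F^{(k)}=\sum_j\Delta_jF^{(k)}$ uniformly. Sum (6) with $l=k$, taking $i=k+1$ for $2^j\le r$ and $i=k-1$ otherwise.

For part 2, subtract the Taylor polynomial of degree $k-1$ at a point of $\Lambda$. Then multiply by a cutoff at scale $r$ that equals $1$ near $\Lambda$. Neither operation changes $F^{[k]}$ on $\Lambda^{k+1}$, and part 1 applies to the result. **Q.E.D.**

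## 3 Estimating the Taylor remainder of matrix functions

The main theorem is as follows.

**Theorem 3.1** *Let $k\ge1$. There are constants $c,C>0$, depending only on $k$, such that the following statements hold for every modulus $\omega$.*

1. *For all $f\in C^{k,\omega}$, $n\ge2$, $\delta>0$ and $X,H\in\mathcal H^n$ with $\|H\|\le\delta$,*
$$\|R_k(f;X,H)\|\le C\,\Gamma_{k,n}(\omega,\delta).$$
2. *There is a single function $f\in C^{k,\omega}\cap C^\infty(\mathbb R)$ such that, for every $n\ge2$ and $\delta>0$, some $X,H\in\mathcal S^n$ with $\|H\|\le\delta$ satisfy*
$$\|R_k(f;X,H)\|\ge c\,\Gamma_{k,n}(\omega,\delta).$$

Part 1 contains (1). Indeed, suppose that $f$ is $C^k$ on an open interval containing the spectrum of $X$. Restrict $f^{(k)}$ to a compact subinterval with the spectrum in its interior, and extend it by constants. The extension has a modulus $\omega$, and for fixed $n$ we have $\Gamma_{k,n}(\omega,\delta)=O(\delta^k\omega(\delta))=o(\delta^k)$.

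Replacing $f(t)$ by $\delta^{-k}f(\delta t)$ and $\omega(t)$ by $\omega(\delta t)$ reduces any fixed $\delta$ to $\delta=1$. Both subsections use this normalization.

### 3.1 An upper bound by cutting the spectrum

We repeatedly cut $\Lambda$ into two overlapping parts. The norm on $\Lambda$ is at most the *maximum* of the norms on the parts, plus terms involving divided differences of one order lower. The localization follows the IMS formula for Schrödinger operators [6]. The order is lowered by an identity of Caspers, Sukochev and Zanin [5, Lemma 3.3].

**Lemma 3.2** *Let $k\ge1$, let $F=G+K$ with $G,K$ smooth, and let $z\in\mathbb R$ and $\rho>0$. Put $G_z=G^{[1]}(z,\cdot)$ and*
$$\Lambda_1=\{\lambda\in\Lambda:|\lambda-z|<2\rho\},\qquad\Lambda_2=\{\lambda\in\Lambda:|\lambda-z|>\rho\}.$$
*Then*
$$\|F^{[k]}\|_\Lambda\le\max_{i=1,2}\|F^{[k]}\|_{\Lambda_i}+C\|G_z^{[k-1]}\|_\Lambda+C\rho^{-1}\|K^{[k-1]}\|_\Lambda.$$

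**Proof.** By translation and scaling, assume that $z=0$ and $\rho=1$. Fix smooth functions $\chi_i,\tau_i:\mathbb R\to[0,1]$ with $\chi_1^2+\chi_2^2=1$ and $\tau_i\chi_i=\chi_i$. Choose them so that $\chi_1,\tau_1$ vanish for $|t|\ge2$ and $\chi_2,\tau_2$ vanish for $|t|\le1$. Put
$$\Theta(\lambda)=\sum_{i=1}^2\chi_i(\lambda_0)\tau_i(\lambda_1)\cdots\tau_i(\lambda_{k-1})\chi_i(\lambda_k).$$

For matrices as in Definition 2.1,
$$T_{\Theta F^{[k]}}^{X_0,\dots,X_k}(H_1,\dots,H_k)=\sum_{i=1}^2\chi_i(X_0)\,T_i\,\chi_i(X_k),\qquad\|T_i\|\le\|F^{[k]}\|_{\Lambda_i}.$$
Here $T_i$ is obtained from $T_{F^{[k]}}$ by replacing $H_b$ with $H_b\tau_i(X_b)$ for $b<k$, and then moving all eigenvalues outside $\Lambda_i$ to a point of $\Lambda_i$. The cutoffs annihilate the eigenspaces that are moved. If $\Lambda_i$ is empty, take $T_i=0$. The row $(\chi_1(X_0),\chi_2(X_0))$ and the corresponding column for $X_k$ have norm $1$. Hence
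$$\|\Theta F^{[k]}\|_\Lambda\le\max_i\|F^{[k]}\|_{\Lambda_i}.$$

Next, $\Theta(\lambda_0,\dots,\lambda_0)=1$. Changing one variable at a time, we write $1-\Theta$ as a sum of $2k$ terms. Each term is a product of one-variable functions bounded by $1$ and a factor
$$\theta(\lambda_0)-\theta(\lambda_b)=\theta^{[1]}(\lambda_0,\lambda_b)(\lambda_0-\lambda_b),\qquad\theta\in\{\chi_1,\tau_1,\chi_2-1,\tau_2-1\}\subset C_c^\infty.$$
By (5) and Lemma 2.2, it follows that $\|(1-\Theta)K^{[k]}\|_\Lambda\le C\|K^{[k-1]}\|_\Lambda$.

Finally, $G(t)=G(0)+tG_0(t)$. Formula (5) and the Leibniz rule for divided differences give
$$(\lambda_0-\lambda_b)G^{[k]}(\lambda)=\lambda_0G_0^{[k-1]}(\lambda\setminus\lambda_b)-\lambda_bG_0^{[k-1]}(\lambda\setminus\lambda_0).$$
Lemma 2.2 now yields $\|(1-\Theta)G^{[k]}\|_\Lambda\le C\|G_0^{[k-1]}\|_\Lambda$. **Q.E.D.**

We refer to the last two terms in Lemma 3.2 as the *cost* of the cut. The function $G_z$ can be rough only near $z$, and the next lemma exploits this. In first order, the same phenomenon underlies the iterated logarithm in the estimate for the absolute value in [2].

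**Lemma 3.3** *Let $j\ge0$ and $r>0$. Let $g$ be smooth, with*
$$|g^{(j)}(t)|\le1,\qquad|g^{(j+1)}(t)|\le1/\max\{r,|t|\}.$$
*Put $A_0=[-r,r]$ and $A_i=\{2^{i-1}r<|t|\le2^ir\}$ for $i\ge1$. If $\Lambda$ meets at most $\nu$ of these sets, then*
$$\|g^{[j]}\|_\Lambda\le C\log^j(e+\nu).$$

**Proof.** We use induction on $j$; the case $j=0$ is clear. Let $j\ge1$ and $g_0(t)=g^{[1]}(0,t)$. Then $g_0^{(i)}(t)=\int_0^1s^ig^{(i+1)}(st)\,ds$. Since $\max\{r,s|t|\}\ge s\max\{r,|t|\}$, the function $g_0$ satisfies the hypotheses with $j-1$ in place of $j$. Thus any cut of a subset of $\Lambda$, with $G=g$, $K=0$ and $z=0$, costs at most $C\log^{j-1}(e+\nu)$.

For $i\ge1$, the cut with $\rho=2^{i-1}r$ produces parts contained in $\bigcup_{a\le i}A_a$ and $\bigcup_{a\ge i}A_a$. If the current set meets $\nu'\ge3$ of the sets $A_a$, cut at the $\lceil\nu'/2\rceil$th of them. Each part then meets at most $\lfloor\nu'/2\rfloor+1\le3\nu'/4$ of the sets. If the current set meets exactly two nonadjacent sets, cut between them. After at most $C\log(e+\nu)$ successive cuts, every part lies in some $A_a\cup A_{a+1}$.

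It remains to bound the norm on such a part by $C$. Put $\rho=2^ar$, and subtract from $g$ its Taylor polynomial of degree $j-1$ at $0$. Multiply by a cutoff at scale $\rho$ that equals $1$ near $A_a\cup A_{a+1}$. Choose it supported in $|t|\le4\rho$ and, if $a\ge1$, also in $|t|\ge\rho/4$. The $i$th derivative of the product is bounded by $C\rho^{j-i}$ for $0\le i\le j+1$. Part 1 of Lemma 2.5 finishes the proof. **Q.E.D.**

The following proposition is the central estimate. It bounds a sum of $S$ functions, living on consecutive ranges of scales, with the factor $S+\log n$. Estimating the summands separately would give $S\log n$. We cut at a shortest interval containing a fixed fraction of the points, a device known from separator arguments such as [9].

**Proposition 3.4** *Let $k\ge1$, and let $\Lambda$ have at most $n$ points. Let $r_0>0$ and $r_s\ge2r_{s-1}$ for $s=1,\dots,S$. Suppose that smooth functions $F_s$ satisfy*
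$$\|F_s^{(k)}\|_\infty\le B_s,\qquad\|F_s^{(k+1)}\|_\infty\le B_s/r_{s-1},\qquad\|F_s^{[k-1]}\|_\Lambda\le B_sr_s.\tag{8}$$
*Then $\|(F_1+\dots+F_S)^{[k]}\|_\Lambda\le C(S+\log n)B$, where*
$$B=\max_sB_s\log^{k-1}\big(e+\min\{n,\log(r_s/r_{s-1})\}\big).$$

**Proof.** By appending a zero function with a large radius, we may assume that $\operatorname{diam}\Lambda\le4r_S$. Let $U(s,\nu)$ be the maximum of $\|(F_1+\dots+F_s)^{[k]}\|_\Sigma$ over all $\Sigma\subseteq\Lambda$ with $|\Sigma|\le\nu$ and $\operatorname{diam}\Sigma\le4r_s$. Thus $U(0,\nu)=U(s,0)=0$. It suffices to prove that
$$U(s,\nu)\le CB+\max\{U(s,\lfloor3\nu/4\rfloor),\,U(s-1,\nu)\}\qquad(s,\nu\ge1),\tag{9}$$
because this recursion, started at $(S,n)$, ends after at most $S+1+\log_{4/3}n$ steps.

Take a nonempty admissible $\Sigma$. Let $[z-\rho_0,z+\rho_0]$, with $\rho_0\ge0$, be a shortest interval containing at least $|\Sigma|/4$ of its points. Then $z$ lies in the convex hull of $\Sigma$. Apply Lemma 3.2 to $\Sigma$ with
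$$\rho=\max\{\rho_0,r_{s-1}\},\qquad G=F_s,\qquad K=F_1+\dots+F_{s-1}.$$

We first bound the cost. By (8),
$$\rho^{-1}\|K^{[k-1]}\|_\Sigma\le r_{s-1}^{-1}\sum_{i<s}B_ir_i\le2B.$$
The function $g(t)=G_z(z+t)=\int_0^1F_s'(z+ut)\,du$ satisfies $|g^{(k-1)}|\le B_s/k$ and $|g^{(k)}|\le B_s/r_{s-1}$. Differentiating $tg(t)=F_s(z+t)-F_s(z)$ gives
$$tg^{(k)}(t)=F_s^{(k)}(z+t)-kg^{(k-1)}(t),$$
so also $|g^{(k)}(t)|\le2B_s/|t|$. Hence, up to the factor $2B_s$, Lemma 3.3 applies with $j=k-1$ and $r=r_{s-1}$. The set $\Sigma-z$ meets at most $\min\{n,4+\log_2(r_s/r_{s-1})\}$ of the sets $A_i$. The total cost is therefore at most $CB$.

Now consider the two parts. The outer part $\Sigma_2$ has at most $3|\Sigma|/4$ points. For the inner part $\Sigma_1$ there are two cases.

If $\rho_0>r_{s-1}$, then $\Sigma_1$ is covered by three closed intervals of radius $2\rho_0/3$. By minimality, each contains fewer than $|\Sigma|/4$ points. So $|\Sigma_1|<3|\Sigma|/4$.

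If $\rho_0\le r_{s-1}$, then $\operatorname{diam}\Sigma_1\le4r_{s-1}$. Part 2 of Lemma 2.5 gives $\|F_s^{[k]}\|_{\Sigma_1}\le CB_s$, and by definition $\|K^{[k]}\|_{\Sigma_1}\le U(s-1,\nu)$.

In both cases (9) follows. **Q.E.D.**

**Proof of Theorem 3.1, part 1:** Let $\delta=1$ and $m=\lceil\log_2n\rceil$. Let $\Lambda$ be the union of the spectra of $X$ and $X+H$, so that $|\Lambda|\le2n$. For a large integer $J>2^mm$, write
$$f=(f-P_{-J}f)+(P_{-J}-P_{-m})f+\sum_{j=-m}^{m-1}\Delta_jf+(P_m-P_J)f+P_Jf.\tag{10}$$
We bound the remainder of each of the five terms by Lemma 2.3.

By (7), the $k$th derivative of the first term tends to zero uniformly as $J\to\infty$. Since $\Lambda$ is fixed and finite, its remainder tends to zero.

For the last term, take $2^J\ge\operatorname{diam}\Lambda$. Then (7), Bernstein's inequality and part 2 of Lemma 2.5 give
$$\|(P_Jf)^{[k+1]}\|_\Lambda\le C2^{-J}\omega(2^J)\le C\omega(1).$$

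For the middle term, use (6) and (7) with $i=k$, taking $l=k$ for $j<0$ and $l=k+1$ for $j\ge0$. Together, the middle and last terms contribute at most
$$C\sum_{j=0}^m\big(W_-(2^j)+W_+(2^j)\big)\le C\int_1^n\big(W_-(s)+W_+(s)\big)\frac{ds}s.$$

For the two remaining terms, choose integers $m=j_0<\dots<j_S=J$ as follows. For $a=0,\dots,m-1$, divide $[2^am,2^{a+1}m]$ into $\lceil m2^{-a}\rceil$ intervals of length at most $4^a$, and give these intervals the label $a$. Give the final interval $[2^mm,J]$ the label $m$. Then $S\le3m+1$.

If $[j_{s-1},j_s]$ has label $a$ and $y=\min\{2^a,n\}$, then
$$2^{j_{s-1}}\ge n^y,\qquad\log\big(e+\min\{2n,j_s-j_{s-1}\}\big)\le C(1+a)\le C(1+\log y).\tag{11}$$

The second term of (10) is the sum of the functions $F_s=(P_{-j_s}-P_{-j_{s-1}})f$. Put $B_s=CW_-(2^{j_{s-1}})$. By (7), Bernstein's inequality and (6),
$$\|F_s^{(k)}\|_\infty\le B_s,\qquad\|F_s^{(k+1)}\|_\infty\le2^{j_s}B_s,\qquad\|F_s^{[k-1]}\|_\Lambda\le C\sum_{j<-j_{s-1}}2^j\omega(2^j)\le2^{-j_{s-1}}B_s.$$
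Listed in reverse order, these functions satisfy (8) with the radii $2^{-j_S}<\dots<2^{-j_0}$. By Proposition 3.4 and (11), their sum contributes at most
$$C\log n\cdot\sup_{1\le y\le n}(1+\log y)^{k-1}W_-(n^y).$$

The fourth term is the sum of the functions $F_s=(P_{j_{s-1}}-P_{j_s})f$. With $B_s=CW_+(2^{j_{s-1}})$, we obtain in the same way
$$\|F_s^{(k+1)}\|_\infty\le B_s,\qquad\|F_s^{(k+2)}\|_\infty\le2^{-j_{s-1}}B_s,\qquad\|F_s^{[k]}\|_\Lambda\le C\sum_{j_{s-1}\le j<j_s}2^jW_+(2^j)\le2^{j_s}B_s.$$
Apply Proposition 3.4 at order $k+1$, with radii $2^{j_s}$. By (11), this term contributes at most
$$C\log n\cdot\sup_{1\le y\le n}(1+\log y)^kW_+(n^y).$$
Adding the contributions and letting $J\to\infty$ proves part 1. **Q.E.D.**

This proof uses $n$ only through the inequality $|\Lambda|\le2n$. So part 1 holds for matrices of any order, as long as $X$ and $X+H$ each have at most $n$ distinct eigenvalues.

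### 3.2 A lower bound from nested spectra

The examples have $D$ nested levels of eigenvalue clusters. Each level gains a factor $(\log L)^k$, and the gains add up. The construction is carried out in the appendix.

**Proposition 3.5** *For integers $k\ge1$ and $L\ge3$ there is a number $\kappa=\kappa(k,L)\in(0,\frac18]$, with $\log(1/\kappa)\le CL^{k+1}$, that has the following property. Let $D\ge1$ and $n\ge L^{(2k+1)D}$ be integers, let $\ell>0$ and $\ell_d=\kappa^d\ell$, and let $w_1,\dots,w_D\ge0$. Then there are real $F_1,\dots,F_D\in C_c^\infty(\mathbb R)$, matrices $X,H\in\mathcal S^n$ with $\|H\|\le1$, and unit vectors $\xi,\eta$ such that:*

1. *$\|F_d^{(i)}\|_\infty\le C\ell_{d-1}^{k-i}$ for $0\le i\le k$, and $\|F_d^{(i)}\|_\infty\le C\ell_d^{k-i}$ for $k\le i\le k+2$.*
2. *The derivatives $F_1',\dots,F_D'$ have disjoint supports.*
3. *The function $F=\sum_dw_dF_d$ satisfies $\eta^T\mathcal D_jF(X)[H]\xi=0$ for $0\le j<k$, and*
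$$\eta^T\mathcal D_kF(X)[H]\xi\ge c(\log L)^k\sum_dw_d.$$
4. *The diameter of the spectrum of $X$ is at most $\kappa^{-D}$ times the smallest distance between distinct eigenvalues.*

The next lemma selects $L$ and $D$.

**Lemma 3.6** *Let $k\ge1$ and $n\ge2$, and let $W\ge0$ be nonincreasing on $[1,\infty)$. Suppose that $V\ge W(1)$ and that*
$$V\ge(\log L)^k\sum_{d=1}^DW\big(\kappa(k,L)^{-d}\big)$$
*for all integers $L\ge3$ and $D\ge1$ with $L^{(2k+1)D}\le n$. Then $\Phi_k(n,W)\le CV$.*

**Proof.** Given $L$, we take $D=\lfloor\log n/((2k+1)\log L)\rfloor$.

For $L=3$, the number $\kappa$ depends only on $k$, and $D+1\ge c\log n$. The function $x\mapsto\int_0^xW(e^u)\,du$ is nondecreasing and concave, and it vanishes at $0$. Hence
$$\int_1^nW(s)\frac{ds}s\le C\int_1^{\kappa^{-D-1}}W(s)\frac{ds}s\le C\sum_{d=0}^DW(\kappa^{-d})\le CV.$$

Now let $1\le y\le n$, and let $y_0$ be a large constant depending on $k$. If $y\le y_0$, then $\log n\,(1+\log y)^{k-1}W(n^y)\le C\log n\,W(n)$. This is at most $C$ times the integral just estimated.

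If $y>y_0$, take $L=\lfloor y^{1/(2k+1)}\rfloor\ge3$. Then $1\le D\le\log n$ and $D\log L\ge c\log n$. Moreover, $\log(1/\kappa)\le Cy^{2/3}\le y$, so $\kappa^{-D}\le n^y$. Therefore
$$V\ge D(\log L)^kW(n^y)\ge c\log n\,(1+\log y)^{k-1}W(n^y).$$
**Q.E.D.**

**Proof of Theorem 3.1, part 2:** We use two elementary facts.

(a) If $\|u\|_\infty\le\omega(r)$ and $\|u'\|_\infty\le\omega(r)/r$, then $u$ has modulus $2\omega$, by concavity.

(b) A sum of disjointly supported functions with modulus $\omega$ has modulus $2\omega$, since at most two summands affect any given pair of points.

Fix $n$ and let $\delta=1$. Let $V$ be the supremum of $\|R_k(f;X,H)\|$ over $f\in C^{k,\omega}\cap C_c^\infty$ and $X,H\in\mathcal S^n$ with $\|H\|\le1$. Take a fixed bump function $\beta$ that vanishes near $0$ and has $\beta(1)=1$. The choice $f=c\,\omega(1)\beta$, $X=0$, $H=I$ shows that
$$V\ge c\,\omega(1).\tag{12}$$

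Apply Proposition 3.5 at order $k$, with any admissible $L$ and $D$, with $\ell=1$, and with $w_d=\omega(\ell_d)=W_-(\kappa^{-d})$. By (a) with $r=\ell_d$ and by (b), we have $cF\in C^{k,\omega}$. Also $\|F\|_\infty\le C\sum_dw_d\ell_{d-1}^k\le C\omega(1)$. Testing the remainder against $\eta$ and $\xi$ gives
$$CV\ge c(\log L)^k\sum_{d=1}^DW_-(\kappa^{-d})-C\omega(1).$$
By (12) and Lemma 3.6, $\Phi_k(n,W_-)\le CV$.

Next apply Proposition 3.5 at order $k+1$, with $\ell=\kappa^{-D}$ and $w_d=W_+(\ell_{d-1})$. Now $\|w_dF_d^{(k)}\|_\infty\le C\omega(\ell_{d-1})$ and $\|w_dF_d^{(k+1)}\|_\infty\le C\omega(\ell_{d-1})/\ell_{d-1}$. Since $k\ge1$, the functions $F_d^{(k)}$ have disjoint supports, and again $cF\in C^{k,\omega}$.

Use Lemma 2.3, and part 1 of Lemma 2.5 with $r=\ell_d$. As $\ell_D=1$ and $w_d\le\omega(1)$, we get
$$\|R_{k+1}(F;X,H)\|\le\sum_dw_d\|F_d^{[k+2]}\|_\Lambda\le C\sum_d\frac{w_d}{\ell_d}\le C\omega(1).$$
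Since $R_k=\mathcal D_{k+1}F(X)[H]+R_{k+1}$, it follows that
$$CV\ge c(\log L)^{k+1}\sum_{d=1}^DW_+(\kappa^{-d})-C\omega(1).$$
By (12) and Lemma 3.6, $\Phi_{k+1}(n,W_+)\le CV$. Thus $V\ge c\,\Gamma_{k,n}(\omega,1)$.

After scaling, we have an example $(f_{n,j},X,H)$ with $f_{n,j}\in C^{k,\omega}\cap C_c^\infty$ for each $n\ge2$ and each $\delta=2^j$, $j\in\mathbb Z$. Enclose the support and both spectra of each example in the interior of a compact interval. Translate the examples so that these intervals form a disjoint, locally finite family.

Let $f$ be half the sum of the translated functions. It is smooth, it belongs to $C^{k,\omega}$ by (b), and it satisfies the lower bound for all $n$ and all $\delta=2^j$. The other values of $\delta$ follow because $\Gamma_{k,n}(\omega,\delta)$ is nondecreasing in $\delta$ and $\Gamma_{k,n}(\omega,2\delta)\le2^{k+1}\Gamma_{k,n}(\omega,\delta)$. **Q.E.D.**

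## 4 Hölder classes and spectral gaps

For $1\le N\le\infty$, define
$$\Psi_k(n,N)=\begin{cases}N,&N\le\log n,\\[1mm] \log n\,\big(1+\log\min\{n,N/\log n\}\big)^{k-1},&N\ge\log n.\end{cases}$$
Directly from the definitions,
$$\Phi_k\big(n,\mathbf 1_{[1,e^N]}\big)\ge\Psi_k(n,N).\tag{13}$$

**Corollary 4.1** *Let $k\ge1$, $n\ge2$ and $0<\alpha\le1$. Let $A$ be the least constant such that $\|R_k(f;X,H)\|\le A\|H\|^{k+\alpha}$ for all $X,H\in\mathcal S^n$ and all real $f\in C^k(\mathbb R)$ with $|f^{(k)}(x)-f^{(k)}(y)|\le|x-y|^\alpha$. Then, uniformly in $n$ and $\alpha$, and with $1/0=\infty$,*
$$A\asymp\Psi_k\Big(n,\frac1\alpha\Big)+\Psi_{k+1}\Big(n,\frac1{1-\alpha}\Big).$$

**Proof.** Here $W_-(s)=\delta^\alpha s^{-\alpha}$ and $W_+(s)=\delta^\alpha s^{\alpha-1}$. By Theorem 3.1, it suffices to show that $\Phi_k(n,s^{-1/N})\asymp\Psi_k(n,N)$. The lower bound follows from (13), since $s^{-1/N}\ge e^{-1}\mathbf 1_{[1,e^N]}(s)$.

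For the upper bound, the integral is at most $\min\{N,\log n\}$. Put $y_*=N/\log n$, so that the supremum is that of $(1+\log y)^{k-1}e^{-y/y_*}$. If $y_*\le1$, this expression is at most $Cye^{-y/y_*}\le Cy_*$. If $y_*\ge1$, the inequality $1+\log y\le(1+\log y_*)(1+y/y_*)$ bounds it by $C(1+\log y_*)^{k-1}$. It is also at most $(1+\log n)^{k-1}$. **Q.E.D.**

The same function describes the Taylor coefficients themselves. Let $\operatorname{ratio}(X)$ be the diameter of the spectrum of $X$ divided by the smallest distance between distinct eigenvalues. For scalar matrices, set $\operatorname{ratio}(X)=1$.

**Theorem 4.2** *Let $k\ge1$, $n\ge2$ and $1\le N<\infty$. With $f$ ranging over the real functions in $C^k(\mathbb R)$ and $X,H$ over $\mathcal S^n$,*
$$\sup\big\{\|\mathcal D_kf(X)[H]\|:\ \|f^{(k)}\|_\infty\le1,\ \|H\|\le1,\ \operatorname{ratio}(X)\le e^N\big\}\asymp\Psi_k(n,N).$$

**Proof.** For the upper bound, scale so that the spectrum $\Lambda$ is $1$-separated and has diameter at most $e^N$. Put $J=\lceil N/\log2\rceil$, and write
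$$f=(f-P_0f)+(P_0-P_J)f+P_Jf.$$

The first term, $\sum_{j<0}\Delta_jf$, has derivatives of orders $0,\dots,k$ bounded by $C$. Its $k$th divided differences on $\Lambda$ depend only on its Taylor polynomials of degree $k$ at the points of $\Lambda$. Multiply these polynomials by translates of one cutoff, equal to $1$ near $0$ and supported in $[-\frac13,\frac13]$, and add them. Part 1 of Lemma 2.5, applied to this sum, bounds the contribution of the first term by $C$. The last term contributes at most $C$, by part 2 of that lemma.

By (6), the middle term contributes at most $CJ\le CN$, which settles the case $N\le\log n$. Otherwise, divide $[0,J]$ by integers $j_s$ into at most $m=\lceil\log_2n\rceil$ intervals of length at most $\lceil J/m\rceil$. The functions $(P_{j_{s-1}}-P_{j_s})f$ satisfy (8) with $r_s=2^{j_s}$ and $B_s=C$. Proposition 3.4 then gives the bound $C\Psi_k(n,N)$.

For the lower bound, the function $t^k/k!$ shows that the supremum is at least $c$. Proposition 3.5 with all $w_d=1$ shows that it is at least $cD(\log L)^k$ whenever $L^{(2k+1)D}\le n$ and $\kappa^{-D}\le e^N$. So a constant multiple of the supremum satisfies the hypotheses of Lemma 3.6 with $W=\mathbf 1_{[1,e^N]}$. Now use (13). **Q.E.D.**

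In particular, if $\operatorname{ratio}(X)$ is bounded by a fixed power of $n$, then the coefficient of any fixed order $k$ has norm $O(\log n)\,\|f^{(k)}\|_\infty\|H\|^k$. For $k\ge2$, the order $(\log n)^k$ is reached only when the ratio is exponentially large in a power of $n$.

## A Appendix: Proof of Proposition 3.5

Approximating a triangular truncation by divided differences along geometric sequences is an idea of Davies [8], used at higher orders in [4]. Here a lexicographic ordering produces a product of $k$ independent truncations. The usual martingale difference projections then allow us to add up the levels.

Put $M=L^k$ and $\varepsilon=c_0/M$, where $c_0\in(0,\frac18]$ will be chosen depending only on $k$. Put $\gamma=\varepsilon^{2M}$ and $\kappa=\varepsilon\gamma$. Then $\log(1/\kappa)\le CL^{k+1}$.

**The functions.** Let $\operatorname{rk}(\mathbf i)\in\{1,\dots,M\}$ be the lexicographic rank of $\mathbf i\in\{1,\dots,L\}^k$. On the alphabet $\mathcal A=\{+,-\}\times\{1,\dots,L\}^k$, define
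$$t_{(+,\mathbf i)}=\varepsilon^{2\operatorname{rk}(\mathbf i)},\qquad t_{(-,\mathbf i)}=-\varepsilon^{2\operatorname{rk}(\mathbf i)-1}.$$
These points are $\gamma$-separated and satisfy $\gamma\le|t_a|\le\varepsilon$. Fix a real $\beta\in C_c^\infty(\frac12,\frac32)$ that equals $1$ on $[\frac34,\frac54]$, and put
$$\psi(t)=\sum_{a:\,t_a>0}t_a^k\,\beta(t/t_a).$$
The summands have disjoint supports in $(0,1)$. Hence $\|\psi^{(i)}\|_\infty\le C$ for $i\le k$, and $\|\psi^{(i)}\|_\infty\le C\kappa^{k-i}$ for $k\le i\le k+2$. Near $[t_a-\kappa,t_a+\kappa]$, the function $\psi$ is constant, with value $t_a^k$ if $t_a>0$ and value $0$ otherwise.

For a word $v=(a_1,\dots,a_d)\in\mathcal A^d$, put
$$x_v=\sum_{i=1}^d\ell_{i-1}t_{a_i},\qquad I_v=[x_v-\ell_d,x_v+\ell_d].$$
The intervals $I_{va}$, $a\in\mathcal A$, are disjoint subintervals of $I_v$. Their mutual distances are at least $\gamma\ell_d/2$. Define
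$$F_d(t)=\ell_{d-1}^k\sum_{v\in\mathcal A^{d-1}}\psi\Big(\frac{t-x_v}{\ell_{d-1}}\Big).$$
This function is supported in the intervals of level $d-1$, and it is constant near each interval of level $d$. Parts 1 and 2 follow.

**One level.** Let $h$ be the $L\times L$ matrix with zero diagonal and $h_{ij}=L^{-1}\cot(\pi(j-i)/L)$ for $i\ne j$. It is circulant and skew-symmetric, and its row and column sums vanish. Its eigenvalues are $0$ and $\sqrt{-1}\,(1-2l/L)$ for $1\le l<L$, so $\|h\|\le1$. Moreover,
$$h_*:=\frac1L\sum_{i<j}h_{ij}=\frac1{L^2}\sum_{1\le s<L/2}(L-2s)\cot\frac{\pi s}L\ge\frac1{6\pi}\sum_{1\le s\le L/3}\frac1s\ge c\log L.\tag{14}$$

Identify $\mathbb R^{\mathcal A}$ with $\mathbb R^2\otimes(\mathbb R^L)^{\otimes k}$, and let $e_+,e_-$ be the standard basis of $\mathbb R^2$. Let $h_{(r)}$ denote $h$ acting on the $r$th copy of $\mathbb R^L$. Put
$$G_1=e_+e_-^T\otimes h_{(k)},\qquad G_b=e_-e_-^T\otimes h_{(k+1-b)}\quad(2\le b\le k).$$
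Let $\mathbf e$ be the normalized all-ones vector in $\mathbb R^{\mathcal A}$, and let $\Pi=\mathbf e\mathbf e^T$. Then $\|G_b\|\le1$ and $G_b=(I-\Pi)G_b(I-\Pi)$.

For $\mathbf a=(a_0,\dots,a_k)\in\mathcal A^{k+1}$, put
$$\mu(\mathbf a)=\frac1{2M}\prod_{b=1}^k(G_b)_{a_{b-1}a_b}.$$
If $\mu(\mathbf a)\ne0$, then $a_0=(+,\mathbf i)$ and $a_b=(-,\mathbf i^b)$ for $b\ge1$, where
$$\mathbf i^b=(i_1,\dots,i_{k-b},j_{k-b+1},\dots,j_k),\qquad j_r\ne i_r\ \text{ for all }r.$$
In that case the $a_b$ are distinct, and $\mu(\mathbf a)=(2M)^{-1}\prod_rh_{i_rj_r}$.

Let $\iota(\mathbf a)=1$ if $\operatorname{rk}(\mathbf i^b)>\operatorname{rk}(\mathbf i)$ for all $b\ge1$, and let $\iota(\mathbf a)=0$ otherwise. The $b$th of these conditions says exactly that $j_{k-b+1}>i_{k-b+1}$. Consequently,
$$\sum_{\mathbf a}\mu(\mathbf a)\iota(\mathbf a)=\tfrac12h_*^k,\qquad\sum_{\mathbf a}|\mu(\mathbf a)|\le\tfrac12M.\tag{15}$$

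**The divided differences.** Fix $d$, a word $v\in\mathcal A^{d-1}$, a tuple $\mathbf a$ with $\mu(\mathbf a)\ne0$, and points $\lambda_b\in I_{va_b}$. We evaluate $F_{d'}^{[k]}(\lambda)$ for every $d'$. For distinct nodes,
$$g^{[k]}(\lambda)=\sum_b\frac{g(\lambda_b)}{\prod_{b'\ne b}(\lambda_b-\lambda_{b'})}.\tag{16}$$

If $d'<d$, then $F_{d'}$ is constant on $I_v$, so $F_{d'}^{[k]}(\lambda)=0$.

If $d'=d$, put $y_b=(\lambda_b-x_v)/\ell_{d-1}$. Then $|y_b-t_{a_b}|\le\kappa\le\varepsilon t_{a_0}$, and (16) gives
$$F_d^{[k]}(\lambda)=\prod_{b=1}^k\frac{t_{a_0}}{y_0-y_b}.$$
When $\operatorname{rk}(\mathbf i^b)>\operatorname{rk}(\mathbf i)$, we have $|t_{a_b}|\le\varepsilon t_{a_0}$, and the $b$th factor lies between $(1+3\varepsilon)^{-1}$ and $(1-2\varepsilon)^{-1}$. Otherwise $|t_{a_b}|\ge t_{a_0}/\varepsilon$, and the factor lies in $[0,\varepsilon]$. Thus $|F_d^{[k]}(\lambda)-\iota(\mathbf a)|\le C\varepsilon$.

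If $d'>d$, then (16) and part 1 give
$$|F_{d'}^{[k]}(\lambda)|\le C\Big(\frac{\ell_{d'-1}}{\gamma\ell_{d-1}}\Big)^k\le C\varepsilon\kappa^{d'-d-1}.$$

Combining the three cases, we obtain
$$|F^{[k]}(\lambda)-w_d\,\iota(\mathbf a)|\le C\varepsilon\Big(w_d+\sum_{d'>d}\kappa^{d'-d-1}w_{d'}\Big).\tag{17}$$

**Adding the levels.** On $(\mathbb R^{\mathcal A})^{\otimes D}$, let $Y$ be the diagonal matrix with entries $x_u$, $u\in\mathcal A^D$. Put $p=\mathbf e^{\otimes D}$ and $T=T_{F^{[k]}}^{Y,\dots,Y}$. Define
$$G_{b,d}=I^{\otimes(d-1)}\otimes G_b\otimes\Pi^{\otimes(D-d)},\qquad Q_d=I^{\otimes(d-1)}\otimes(I-\Pi)\otimes\Pi^{\otimes(D-d)}.$$
The $Q_d$ are mutually orthogonal projections, and $G_{b,d}=Q_dG_{b,d}Q_d$. So every sum $\sum_d\pm G_{b,d}$ is a contraction.

Expanding in matrix entries gives
$$p^TT(G_{1,d},\dots,G_{k,d})p=\sum_{\mathbf a}\mu(\mathbf a)\operatorname{Av}F^{[k]}(x_{va_0v_0},\dots,x_{va_kv_k}),$$
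where $\operatorname{Av}$ is the uniform average over $v\in\mathcal A^{d-1}$ and $v_0,\dots,v_k\in\mathcal A^{D-d}$. Since $x_{va_bv_b}\in I_{va_b}$, formulas (15) and (17) yield
$$\sum_dp^TT(G_{1,d},\dots,G_{k,d})p\ge\Big(\tfrac12h_*^k-C\varepsilon M\Big)\sum_dw_d\ge\tfrac14h_*^k\sum_dw_d.\tag{18}$$
By (14), the last step holds for all $L\ge3$ once $c_0=\varepsilon M$ is small enough.

Let $\zeta_{b,d}$, for $1\le b<k$ and $1\le d\le D$, be independent uniform random signs, and let $\zeta_{0,d}=\zeta_{k,d}=1$. Consider the contractions
$$H_b=\sum_d\zeta_{b-1,d}\,\zeta_{b,d}\,G_{b,d}.$$
In the multilinear expansion of $p^TT(H_1,\dots,H_k)p$, the terms involving different levels have mean zero. So its expectation is the left side of (18). Fix signs for which the value is at least this expectation.

**The symmetric matrices.** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Put
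$$X=I\otimes Y,\qquad H=\frac12\sum_{b=1}^k\big(e_{b-1}e_b^T\otimes H_b+e_be_{b-1}^T\otimes H_b^T\big),\qquad\eta=e_0\otimes p,\qquad\xi=e_k\otimes p.$$
Then $\|H\|\le1$. The spectral projections of $X$ are block diagonal, and $H$ connects only neighboring blocks. Hence the $(0,k)$ block of $\mathcal D_jF(X)[H]$ vanishes for $j<k$, and for $j=k$ it equals $2^{-k}T(H_1,\dots,H_k)$. Together with (14) and (18), this proves part 3.

The distinct eigenvalues of $X$ are the centers of disjoint intervals of radius $\ell_D$ in $[-\ell,\ell]$, which proves part 4.

Finally, the matrices have order $(k+1)(2L^k)^D\le L^{(2k+1)D}\le n$. To reach order $n$, pad $X$ with copies of one of its eigenvalues, and pad $H$, $\xi$ and $\eta$ with zeros. **Q.E.D.**
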